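# The Cost of Real-Time Inspection under General Arrival Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An inspector with a limited budget must decide, as each scored event arrives, whether to investigate it. Hassanzadeh et al. gave one-sided bounds on the resulting detection rate under Poisson arrivals. We characterize the best possible detection rate for an arbitrary arrival process, assuming a concave tradeoff curve that is smooth near the operating range. The loss relative to batch processing is governed by a logarithmic term plus the least cumulative squared relative error with which the number of remaining arrivals can be forecast. Up to the probability of leaving the operating range, our bounds match within constants that do not depend on the arrival process. Under a Lindeberg-type condition they match within a factor $1+o(1)$. We obtain exact leading constants for Poisson, renewal, group, Hawkes and long-memory arrivals, and we determine the best static threshold for the same processes.

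## 1 Introduction

Fraud monitoring systems score many more transactions than analysts can examine. If the choice could wait until the end of the day, the analysts would take the highest scores. When each decision is due on arrival, some frauds are lost, because both the future scores and their number are unknown.

Hassanzadeh et al. [1] studied this problem for a non-homogeneous Poisson process (NHPP). Their bound for dynamic thresholds is a nested expectation involving a system of differential equations, and they observe numerically that it lies close to batch processing. Their analysis does not determine the size of that gap. The Poisson assumption also excludes bursts and long memory. The daily counts reported in [1] are $3219\pm846$, whereas a Poisson count with that mean has standard deviation about $57$.

**Contributions.** We keep the objective of [1], the expected fraction of frauds that are detected.

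- We bound the gap between batch processing and the best online policy from both sides by a forecasting cost, for every arrival process (Theorem 2). The converse covers randomized policies that see all past labels.
- We show that an explicit threshold attains the bound: remaining budget divided by forecast remaining arrivals. It uses neither labels nor class-conditional score densities.
- We compute the leading term of the optimal gap for renewal, cluster and long-memory arrivals (Theorem 3). For a NHPP, this replaces the one-sided bound of [1] by a closed-form expansion of the optimal rate. We also treat an unobserved random daily volume (Theorem 4).
- We find the asymptotically best static threshold and its loss, which corrects Theorems 1 and 2 of [1] (Theorem 1).

## 2 Related Work

Albright [2] derived the optimal thresholds for additive rewards under Poisson arrivals, and Dervovic et al. [3] applied them to fraud detection. With a known number of arrivals, the additive problem is the multisecretary problem. Arlotto and Gurvich [6] obtain bounded regret for finitely many values using a budget-ratio policy. Lueker [4] and Bray [5] prove logarithmic regret for regular continuous values, and [7, 8] treat distributions with gaps. Kong and Murthy [9] find a sharp logarithmic term for heavy-tailed values, again with a known number of arrivals.

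Vera and Banerjee [10] allow Markovian and Poisson arrivals with finitely many types. Balseiro et al. [11] give worst-case competitive ratios for an unknown horizon. In a bandit model, Lyu and Cheung [12] bound regret by the errors of demand predictions plus a square-root term, with lower bounds on constructed instances. Chen and Farias [13] study pricing with updated forecasts. Our converse applies to each arrival process separately, and we know of no earlier result that characterizes the optimal loss in this generality.

The budget-ratio rule is not new, and we borrow two proof ideas. The first is the compensated coupling of [10], together with its evaluation by beta order statistics in [5]. The second, also from [5], is that a policy with small regret cannot let its budget drift far. The new steps are the extraction of a forecast from an arbitrary policy, a pathwise drift bound that preserves the leading constant for all arrival sequences, and the treatment of the random denominator in the objective. Theorem 1 is a newsvendor calculation.

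## 3 Problem Formulation

Transaction $i$ has a score $S_i$ and a label $Y_i\in\{0,1\}$. The pairs $(S_i,Y_i)$ are i.i.d., with $\mathbb P(Y_i=1)=\beta\in(0,1)$. Let $F_S$ be the score distribution function, assumed continuous, and let $F_1$ be that of a fraud. The rank $U_i=1-F_S(S_i)$ is uniform on $[0,1]$, and small ranks are suspicious. Define
$$p(u)=\mathbb P(Y_i=1\mid U_i=u),\qquad R(u)=\frac1\beta\int_0^u p=1-F_1\big(F_S^{-1}(1-u)\big).$$

**Assumption.** The function $p$ is non-increasing. It is continuously differentiable, with $p'<0$, on a neighborhood of a compact interval $J\subset(0,1)$.

Monotonicity says that higher scores indicate higher risk. This assumption is additional to those of [1]. We set $p(1)=0$, which changes no probability.

**Transaction arrival process.** The number $N$ of arrivals is any finite random variable. A filtration $(\mathcal G_i)$, with $\{N\ge i\}\in\mathcal G_i$, describes what is known about the traffic at the $i$th arrival. It may contain arrival times and any side information. We assume only that $\mathcal G=\bigvee_i\mathcal G_i$ is independent of the scores and labels. For $i\le N$, let $M_i=N-i+1$ count the remaining arrivals, including the current one.

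For explicit constants we use three families. They are described on $[0,\Lambda]$, with arrival times $t_i$. Any daily rate profile is obtained by a deterministic time change.

1. **Renewal arrivals.** Interarrival times are positive and i.i.d., with mean $1$ and variance $c^2\in(0,\infty)$. Exponential times give the NHPP, with $c=1$.
2. **Cluster arrivals.** I.i.d. clusters start at Poisson rate $1/\mathbb E\xi$ on $[0,\infty)$. A cluster has $\xi\ge1$ points, all within time $\zeta$ after its start, and $\mathbb E\xi^3+\mathbb E[\xi^2\zeta]<\infty$. Put $c^2=\mathbb E\xi^2/\mathbb E\xi$. This includes group arrivals. It also includes linear Hawkes processes with branching ratio $\varrho<1$ and finite mean delay, for which $c^2=(1-\varrho)^{-2}$.
3. **Long-memory arrivals.** Let $X_j=\sum_{l\ge0}\psi_l e_{j-l}$, with $e_j$ i.i.d. standard normal, $\sum\psi_l^2=1$ and $\psi_l\sim\psi\, l^{H-3/2}$, where $\psi>0$ and $\frac12<H<1$. Given $(e_j)$, arrivals are Poisson with rate $g(X_j)$ on $(j-1,j]$. Here $g\ge0$ is bounded, $\mathbb Eg(X_0)=1$, and $g_1=\mathbb E[X_0g(X_0)]\ne0$. Put $c^2=g_1^2\psi^2/\big(2H(H-\frac12)^2\big)$.

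The inspector sees past arrival times. In family 3 it also sees $(e_l)_{l\le j}$ during slot $j$. In statements about these families, $\Lambda\to\infty$ through integers and the budget is $n=\lfloor k\Lambda\rfloor$, with $k$ fixed in the interior of $J$.

### 3.1 Objective

A method selects a set $I$ of at most $n$ transactions. Its detection rate is
$$\Psi=\mathbb E\Big[\frac{\sum_{i\in I}Y_i}{N_1}\Big],\qquad N_1=\sum_{i\le N}Y_i,$$
with $0/0=0$. We call $\theta=n/N$ the *realized capacity*.

### 3.2 Inspection Sampling Methods

**Online policies.** Let $\mathcal F_i$ be generated by $\mathcal G_i$, an independent random seed, and $(U_j,Y_j)_{j<i}$. The decision $A_i\in\{0,1\}$ may depend on $\mathcal F_i$ and $U_i$. The remaining budget $b_i=n-\sum_{j<i}A_j$ must stay nonnegative. Let $\Psi^*$ be the supremum of $\Psi$ over online policies.

**Static thresholds.** Select the first $n$ transactions with $U_i\le q$, which corresponds to the score threshold $F_S^{-1}(1-q)$. The rate is $\Psi_{FT}(q)$.

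**Dynamic thresholds.** A *forecast* is a sequence $m=(m_i)$ of positive random variables, with $m_i$ measurable with respect to $\mathcal G_i$. The associated policy selects transaction $i$ if and only if
$$U_i<b_i/m_i. \tag{1}$$
The rate is $\Psi_{DT}(m)$.

**Batch processing.** Select the $\min\{n,N\}$ smallest ranks in hindsight. The rate is $\Psi_{BP}$.

## 4 Fraud Detection Rate–Inspection Capacity Tradeoff

### 4.1 Static Thresholds

Let $\mathcal N$ be a standard normal variable, with density $\varphi$.

**Theorem 1.** *In families 1–3, put $\omega^2=k(1-k)\Lambda+k^2\,\mathbb E(N-\Lambda)^2$. For fixed $y\in\mathbb R$,*
$$\Psi_{BP}-\Psi_{FT}\Big(k+\frac{y\omega}\Lambda\Big)\sim\frac\omega\Lambda\Big(\frac{R(k)}k\,\mathbb E(\mathcal N+y)^+-R'(k)\,y\Big).$$
*Define $y^*$ by $\mathbb P(\mathcal N\le y^*)=kR'(k)/R(k)$. Then $y=y^*$ is asymptotically optimal among all static thresholds, and*
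$$\Psi_{BP}-\sup_q\Psi_{FT}(q)\sim\frac\omega\Lambda\,\frac{R(k)}k\,\varphi(y^*).$$

*Proof.* See Appendix F. ∎

For a NHPP and the threshold $q=k$ proposed in [1], Theorems 1 and 5 give
$$\Psi_{FT}(k)=R(k)\Big(1-\frac{1+o(1)}{\sqrt{2\pi k\Lambda}}\Big).$$
Thus Theorems 1 and 2 of [1] have the right limit at this threshold, but fail as inequalities for large finite $\Lambda$. Their proof replaces the expectation of a minimum by the minimum of the expectations.

### 4.2 Dynamic Thresholds

We measure a forecast by its relative errors
$$d_i=d(M_i,m_i),\qquad d(x,y)=\frac{|x-y|}{\max\{x,y\}}.$$
For $0<\eta\le1$, define
$$\Gamma_\eta(m)=\mathbb E\bigg[\mathbf 1\{\theta\in J\}\,\frac{|R''(\theta)|}{2N}\Big(\theta(1-\theta)\log N+\theta^2\sum_{i\le N}\min\{d_i,\eta\}^2\Big)\bigg],$$
and let $\Gamma_\eta=\inf_m\Gamma_\eta(m)$. This infimum separates into one scalar estimation problem per arrival. It involves no dynamic program.

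The following is our main result.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $\eta\in(0,1)$, $C$ and $n_0$, depending only on $p$, $J$ and $\varepsilon$, such that the following hold for every $n\ge n_0$ and every arrival process.*

*(a) Every online policy satisfies*
$$\Psi_{BP}-\Psi\ge(1-\varepsilon)\,\Gamma_\eta.$$

*(b) Every forecast $m$ satisfies*
$$\Psi_{BP}-\Psi_{DT}(m)\le(1+\varepsilon)\,\Gamma_1(m)+C\big(\Gamma_1(m)-\Gamma_\eta(m)\big)+\mathbb P(\theta\notin J).$$

*Consequently, for all sufficiently large $n$, and with $C'$ depending only on $p$ and $J$,*
$$\Gamma_1/C'\le\Psi_{BP}-\Psi^*\le C'\,\Gamma_1+\mathbb P(\theta\notin J). \tag{2}$$
*Along any sequence of instances with $n\to\infty$, $\mathbb P(\theta\notin J)=o(\Gamma_1)$, and $\Gamma_\eta\sim\Gamma_1$ for each fixed $\eta$, we have*
$$\Psi_{BP}-\Psi^*\sim\Gamma_1. \tag{3}$$

*Proof.* See Appendices A and B. ∎

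The condition $\Gamma_\eta\sim\Gamma_1$ says that large relative errors carry a negligible share of the forecasting cost. The theorem needs no stationarity, mixing or moment assumption.

**Theorem 3.** *In families 1 and 2,*
$$\Psi^*=R(k)-(1+o(1))\,\frac{|R''(k)|}2\,k\,(1-k+kc^2)\,\frac{\log\Lambda}\Lambda,$$
*and rule (1) with $m_i=1+\Lambda-t_i$ attains this expansion. In family 3,*
$$\Psi_{BP}-\Psi^*\sim\frac{|R''(k)|\,k^2c^2}{2(2H-1)}\,\Lambda^{2H-2},$$
*and rule (1) attains this with the forecast given in Appendix D.*

*Proof.* See Appendix D. ∎

The next result allows the volume to vary from day to day by a constant factor.

**Theorem 4.** *Let $n=\lfloor k\Lambda\rfloor$, and let arrivals on $[0,\Lambda]$ be Poisson with an unobserved random rate $\chi$. Suppose $k/\chi$ lies in a fixed compact subset of the interior of $J$. Put $m_i=1+i(\Lambda-t_i)/t_i$. Then both $\Psi_{BP}-\Psi_{DT}(m)$ and $\Psi_{BP}-\Psi^*$ are of exact order $\log\Lambda/\Lambda$.*

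*Proof.* See Appendix E. ∎

### 4.3 Batch Processing

**Theorem 5.** *On $\{\theta\in J\}$, the detection rate of batch processing given $\mathcal G$ is $R(\theta)+O(1/N)$, uniformly over arrival processes. In families 1 and 2, $\Psi_{BP}=R(k)+O(1/\Lambda)$.*

*Proof.* See Appendix C. ∎

## 5 Conclusions

Forecasts of the remaining traffic determine the cost of real-time inspection. Every forecast gives a policy, and every policy gives a forecast whose truncated error is paid for in missed frauds. For the families above, the gaps to batch processing have the following orders.

| Arrivals | Best static threshold | Best online policy |
|---|---|---|
| Poisson, renewal, group, Hawkes | $\Lambda^{-1/2}$ | $\Lambda^{-1}\log\Lambda$ |
| Long memory with exponent $H$ | $\Lambda^{H-1}$ | $\Lambda^{2H-2}$ |

When large forecast errors are not negligible, (2) determines the order of the gap but not its constant. That case, and scores that depend on the traffic, remain open here.

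## Appendix A: Three Lemmas

Write $\mathbb E'$ for expectation given $\mathcal G$, so that $N$, $\theta$ and the $M_i$ are fixed. Fix an online policy with selected set $I$, and let $B$ be the batch set. Define
$$\Delta=\mathbb E'\Big[\frac{\sum_BY_j-\sum_IY_j}{N_1}\Big],\qquad L=\sum_Bp(U_j)-\sum_Ip(U_j).$$
Then $\Psi_{BP}-\Psi=\mathbb E\Delta$.

Let $Z_i$ be the $b_i$th smallest of $U_{i+1},\dots,U_N$. Put $Z_i=0$ if $b_i=0$, and $Z_i=1$ if $b_i\ge M_i$. Set
$$\ell_i=\big(p(U_i)-p(Z_i)\big)\big(\mathbf 1\{U_i<Z_i\}-A_i\big)\in[0,1].$$

**Lemma 1.** *We have $L=\sum_{i\le N}\ell_i$ and $\Delta\ge0$. For $N\ge1$, with constants depending only on $\beta$,*
$$\beta N\Delta=\big(1+O(N^{-1/3})\big)\,\mathbb E'L+O(1).$$

*Proof.* After index $N$, append dummy transactions with rank $1$ and label $0$. Let $B_i$ consist of the policy's selections before $i$ together with the $b_i$ smallest-ranked indices from $i$ onward, breaking ties by index. Apart from dummies, $B_1=B$ and $B_{N+1}=I$.

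If $A_i=\mathbf 1\{U_i<Z_i\}$, then $B_{i+1}=B_i$. Otherwise $B_{i+1}$ is obtained from $B_i$ by replacing an index $j$ with an index $j'$. One of these is $i$, the other attains $Z_i$, and $p(U_j)-p(U_{j'})=\ell_i$. Telescoping gives $L=\sum\ell_i$.

Condition further on the seed, all ranks, and $Y_1,\dots,Y_{i-1}$. This determines whether a replacement occurs, and it determines $j,j'\ge i$. The labels from $i$ onward remain independent, with means $p(U_\cdot)$. With $N'=N_1-Y_j-Y_{j'}$,
$$\frac{Y_j-Y_{j'}}{N_1}=\frac{Y_j-Y_{j'}}{1+N'},$$
and $N'$ is conditionally independent of $(Y_j,Y_{j'})$. Step $i$ therefore contributes $\mathbb E'[\ell_i/(1+N')]$ to $\Delta$. Summing over $i$,
$$\mathbb E'\frac L{N_1+1}\le\Delta\le\mathbb E'\frac L{\max\{1,N_1-1\}}.$$
Finally, $0\le L\le N$, and Hoeffding's inequality shows that $|N_1-\beta N|>N^{2/3}$ has conditional probability at most $2e^{-2N^{1/3}}$. ∎

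For the rest of this appendix assume $\theta\in J$, so that $N>n$. Fix $\varepsilon\in(0,\frac12)$, and choose $\rho>0$ with two properties:

- The closed $2\rho$-neighborhood of $J$ lies in $(0,1)$, and on it $p'$ is continuous with $-p'\ge a_0>0$.
- For $\theta\in J$ and $|u-\theta|\le2\rho$, each of $|p'(u)|$, $u^2$ and $u(1-u)$ is within a factor $1\pm\varepsilon$ of its value at $\theta$.

Constants $C$ may depend on $p$, $J$, $\varepsilon$ and $\rho$. Call $i$ *on track* if $|b_i/M_i-\theta|\le\rho$. Let $T$ be the largest $M_i$ over indices that are off track, with $T=0$ if there are none.

**Lemma 2.** *Every online policy satisfies $\mathbb E'T\le C(1+\mathbb E'L)$.*

*Proof.* Let $\Theta$ be the $n$th smallest rank. Since $|B|=n$,
$$L=\sum_{j\in B\triangle I}|p(U_j)-p(\Theta)|+(n-|I|)\,p(\Theta). \tag{4}$$
Put $\gamma=\rho/4$. Let $K$ be the largest $M\le N$ such that the empirical distribution function of the last $M$ ranks differs somewhere from the uniform one by more than $\gamma$. Put $K=0$ if there is no such $M$. For each $M$, this deviation has probability at most $2e^{-2\gamma^2M}$ [14]. Hence $\mathbb E'K\le C$.

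Suppose $i$ is off track and $M=M_i>K$. Then $N>K$, so $|\Theta-\theta|\le\gamma$. There are two cases.

- Suppose $b_i>(\theta+4\gamma)M$. At most $(\theta+3\gamma)M$ of the last $M$ ranks are at most $\theta+2\gamma$. So more than $\gamma M$ units of budget are either unused or spent on ranks above $\Theta+\gamma$.
- Suppose $b_i<(\theta-4\gamma)M$. At least $(\theta-3\gamma)M$ of the last $M$ ranks are at most $\theta-2\gamma$. So more than $\gamma M$ ranks that are at most $\Theta-\gamma$ are rejected.

Each such unit or rank contributes at least $a_0\gamma$ to (4). Thus $T\le K+L/(a_0\gamma^2)$. ∎

Put $a=|p'(\theta)|=\beta|R''(\theta)|$, and
$$x_i=\mathbb P(A_i=1\mid\mathcal F_i),\quad z_i=\min\Big\{1,\frac{b_i}{M_i}\Big\},\quad v_i=\frac{z_i(1-z_i)}{M_i+1},\quad \bar\ell_i=\mathbb E[\ell_i\mid\mathcal G\vee\mathcal F_i].$$

**Lemma 3.** *If $i$ is on track, then*
$$\bar\ell_i\ge(1-\varepsilon)\frac a2\big(\min\{|x_i-z_i|,\rho\}^2+v_i\big)-\frac C{M_i^2}. \tag{5}$$
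*If $A_i=\mathbf 1\{U_i<x_i\}$, then, whether or not $i$ is on track,*
$$\bar\ell_i\le|x_i-z_i|+M_i^{-1/2}. \tag{6}$$
*If $A_i=\mathbf 1\{U_i<x_i\}$, $i$ is on track, and $|x_i-z_i|\le\rho$, then*
$$\bar\ell_i\le(1+\varepsilon)\frac a2\big((x_i-z_i)^2+v_i\big)+\frac C{M_i^2}. \tag{7}$$

*Proof.* Condition on $\mathcal G\vee\mathcal F_i$ and drop the index. The variable $Z$ is independent of $U$. It is $\mathrm{Beta}(b,M-b)$ if $0<b<M$, and constant otherwise. In all cases it has mean $z$ and variance $v$. Define
$$D(x,w)=\int_w^x\big(p(w)-p(u)\big)\,du.$$
Then $0\le D(x,w)\le|x-w|$, and $D(x,w)$ is non-decreasing as $x$ moves away from $w$.

The acceptance set has Lebesgue measure $x$. Among such sets, $[0,x)$ maximizes the integral of $p$. Integrating over $U$ gives $\bar\ell\ge\mathbb ED(x,Z)$, with equality for the threshold rule. This proves (6).

Now let $i$ be on track, and put $J_\theta=[\theta-2\rho,\theta+2\rho]$. Hoeffding's inequality, applied to the number of future ranks below $z\pm\rho$, gives $\mathbb P(Z\notin J_\theta)\le C/M^2$. For $x,w\in J_\theta$, the value $D(x,w)$ is within a factor $1\pm\varepsilon$ of $\frac a2(x-w)^2$. Since $\mathbb E(x-Z)^2=(x-z)^2+v$, this proves (7).

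For (5), let $x'$ be the point of $J_\theta$ nearest to $x$. Then $D(x,Z)\ge D(x',Z)$ whenever $Z\in J_\theta$, and $|x'-z|\ge\min\{|x-z|,\rho\}$. Apply the same estimate to $x'$. ∎

## Appendix B: Proof of Theorem 2

Take $2\eta\le\min\{\rho,\varepsilon\}$. Constants that depend on $\eta$ are written $C_\eta$. On $\{\theta\in J\}$, define
$$w_i(\eta)=\frac a2\Big(\theta^2\min\{d_i,\eta\}^2+\frac{\theta(1-\theta)}{M_i+1}\Big).$$
Since $\sum_i1/(M_i+1)=\log N+O(1)$, the quantity $\sum_iw_i(\eta)/(\beta N)$ equals the integrand of $\Gamma_\eta(m)$ up to $O(1/N)$. Also, $\sum_iw_i(\eta)$ is at least a fixed positive multiple of $\log n$ for large $n$. Additive constants can therefore be absorbed into factors $1\pm\varepsilon$ by increasing $n_0$.

**Part (a).** Given a policy, define
$$m_i=b_i/x_i\ \text{ if } b_ix_i>0,\qquad m_i=1\ \text{ otherwise}.$$
Let $i$ be on track, so that $z_i=b_i/M_i\in(0,1)$. If $x_i>0$, then
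$$|x_i-z_i|=z_i\,\frac{|M_i-m_i|}{m_i}\ge z_id_i.$$
If $x_i=0$, then $|x_i-z_i|=z_i\ge z_id_i$. By (5),
$$\bar\ell_i\ge(1-\varepsilon)^2w_i(\eta)-C/M_i^2.$$

Every index that is off track has $M_i\le T$. The sum of $w_i(\eta)$ over these indices is therefore at most
$$C\big(\eta^2T+\log(1+T)\big)\le2C\eta T+C\log(1/\eta).$$
Since $\bar\ell_i\ge0$, Lemmas 1 and 2 give
$$\mathbb E'L\ge(1-\varepsilon)^2\,\mathbb E'\sum_iw_i(\eta)-C\eta\,\mathbb E'L-C_\eta.$$
Here $C$ does not depend on $\eta$, so we may take $C\eta\le\varepsilon$. Apply Lemma 1, use $\Delta\ge0$ on $\{\theta\notin J\}$, and average. For $n\ge n_0$,
$$\Psi_{BP}-\Psi\ge(1-O(\varepsilon))\,\Gamma_\eta(m),$$
where the constant in $O(\varepsilon)$ is absolute and $\Gamma_\eta(m)$ is given by the same formula as before.

This $m$ depends on the seed, ranks and labels, which are jointly independent of $\mathcal G$. For each fixed value of them, $m_i$ is $\mathcal G_i$-measurable, so $m$ is a forecast. Fubini's theorem gives $\Gamma_\eta(m)\ge\Gamma_\eta$.

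**Part (b).** Rule (1) has $x_i=\min\{1,b_i/m_i\}$, so $\min\{x_i,z_i\}\ge(1-d_i)\max\{x_i,z_i\}$. Hence
$$|x_i-z_i|\le\min\Big\{d_i,\ \frac{z_id_i}{1-d_i}\Big\}.$$
Split the indices into three classes.

- If $d_i>2\eta$, use $\bar\ell_i\le1\le(d_i^2-\min\{d_i,\eta\}^2)/(3\eta^2)$.
- If $d_i\le2\eta$ and $i$ is on track, (7) gives $\bar\ell_i\le(1+O(\varepsilon))w_i(1)+C/M_i^2$.
- If $d_i\le2\eta$ and $i$ is off track, use (6). These indices contribute at most $2\eta T+2\sqrt T\le3\eta T+1/\eta$ in total.

By Lemma 2,
$$\mathbb E'L\le(1+O(\varepsilon))\sum_iw_i(1)+C_\eta\sum_i\big(w_i(1)-w_i(\eta)\big)+C\eta\,\mathbb E'L+C_\eta.$$
Take $C\eta\le\varepsilon$ and move the third term to the left, which is allowed because $\mathbb E'L\le N$. Apply Lemma 1, use $\Delta\le1$ on $\{\theta\notin J\}$, and average. Both parts hold for every sufficiently small $\eta$, so rescaling $\varepsilon$ proves (a) and (b).

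**Consequences.** In (b), let $\Gamma_1(m)\downarrow\Gamma_1$ and use $\Gamma_\eta(m)\ge\Gamma_\eta$. Together with (a), this gives
$$(1-\varepsilon)\Gamma_\eta\le\Psi_{BP}-\Psi^*\le(1+\varepsilon)\Gamma_1+C(\Gamma_1-\Gamma_\eta)+\mathbb P(\theta\notin J).$$
This implies (3). Since $d_i\le1$, we have $\Gamma_\eta\ge\eta^2\Gamma_1$, and (2) follows by fixing $\varepsilon$. ∎

## Appendix C: Proof of Theorem 5

Let $\theta\in J$. Let $\Theta'$ be the $n$th smallest of $U_2,\dots,U_N$, and put $W=\beta N/(1+Y_2+\dots+Y_N)$. By symmetry, the conditional batch rate is
$$N\,\mathbb E'\frac{Y_1\mathbf 1\{U_1<\Theta'\}}{1+Y_2+\dots+Y_N}=\mathbb E'[W R(\Theta')].$$

The variable $\Theta'$ has mean $\theta$ and variance $O(1/N)$. The function $R$ is Lipschitz, and $|R(u)-R(\theta)-R'(\theta)(u-\theta)|\le C(u-\theta)^2$ for all $u\in[0,1]$. So $R(\Theta')$ has mean $R(\theta)+O(1/N)$ and variance $O(1/N)$.

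The binomial formula gives $\mathbb E'W=1-(1-\beta)^N$. Moreover, $\mathbb E'(W-1)^2=O(1/N)$. To see this, use the binomial variance when the denominator of $W$ is at least $\beta N/2$. The complementary event has exponentially small probability, and $W\le N$. The first claim now follows from the Cauchy–Schwarz inequality.

The same symmetry gives a formula used in Appendix F:
$$\mathbb E'\sum_Bp(U_j)=\beta N\,\mathbb E'R(\Theta')=\beta NR(\theta)+O(1). \tag{8}$$

In families 1 and 2, $\mathbb EN=\Lambda+O(1)$ and $\mathbb E(N-\Lambda)^2=O(\Lambda)$, as verified in Appendix D.2. Chebyshev's inequality and a second-order expansion of $R(n/N)$ about $N=\Lambda$ give the second claim. ∎

## Appendix D: Proof of Theorem 3

Set $H=\frac12$ in families 1 and 2. Let $N(t)$ count the arrivals in $[0,t]$, and put
$$s_i=1+\Lambda-t_i,\qquad V=\int_1^\Lambda s^{2H-2}\,ds.$$
We use two properties, which are verified in D.2.

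**(P1)** We have $\mathbb EN(t)=t+O(1)$. Also $\sigma^2:=\mathbb E(N-\Lambda)^2$ is of exact order $\Lambda^{2H}$, and $(N-\Lambda)/\sigma\Rightarrow\mathcal N$. In particular, $(N-\Lambda)^2/\sigma^2$ is uniformly integrable.

**(P2)** There is a decomposition $M_i=s_i+\mu_i+s_i^HW_i+r_i$ with the following properties.

- The term $\mu_i$ is $\mathcal G_i$-measurable, and $\mathbb E\#\{i\le N:|\mu_i|>\varepsilon s_i\}=o(V)$ for each $\varepsilon>0$.
- Given $\mathcal G_i$, the variable $W_i$ has law $Q_{s_i}$. The laws $Q_s$ have bounded second moments. As $s\to\infty$ they converge to the law of $c\mathcal N$, and their second moments converge to $c^2$.
- The remainder satisfies $\mathbb E\sum_{i\le N}r_i^2/s_i^2=o(V)$.

### D.1 The forecasting cost

Let $\Phi_\eta(m)=\mathbb E\sum_{i\le N}\min\{d_i,\eta\}^2$. Define $\hat m_i=s_i+\mu_i$ if $|\mu_i|\le s_i/2$, and $\hat m_i=s_i$ otherwise.

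**Lemma 4.** *For each fixed $\eta\in(0,1]$, both $\inf_m\Phi_\eta(m)$ and $\Phi_1(\hat m)$ equal $(c^2+o(1))V$.*

*Proof.* Give each pair consisting of an outcome and an index $i\le N$ the weight $s_i^{2H-2}$. By (P1) and integration by parts, the total mass is $V+O(1)$. Normalize to a probability measure with expectation $\tilde{\mathbb E}$, and drop the index. Then
$$\Phi_\eta(m)=(V+O(1))\,\tilde{\mathbb E}\big(s^{1-H}\min\{d,\eta\}\big)^2.$$
Under this measure $s\to\infty$ in probability, by (P1). By (P2), $\tilde{\mathbb E}W^2\to c^2$, $\tilde{\mathbb E}(r/s^H)^2\to0$, and $M/s\to1$ in probability.

For the forecast $\hat m$ and $\varepsilon\le\frac12$, the event $|\mu|\le\varepsilon s$ implies
$$s^{1-H}d\le\frac{|W+r/s^H|}{1-\varepsilon}.$$
The other indices contribute $o(V)$. Letting $\varepsilon\to0$ gives $\Phi_1(\hat m)\le(c^2+o(1))V$.

For any forecast and fixed $K>0$, put $y=\min\{|M-m|/s^H,K\}$. Then
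$$d\ge\frac{|M-m|}{M+|M-m|}\ge\frac{s^Hy}{M+Ks^H}.$$
It follows, uniformly in $m$, that
$$s^{1-H}\min\{d,\eta\}\ge\min\{|W-h|,K\}-o_P(1),\qquad h=\frac{m-s-\mu}{s^H}.$$
Here $h$ is $\mathcal G_i$-measurable. The functions $w\mapsto\min\{|w-h|,K\}^2$ are uniformly bounded and uniformly Lipschitz, so their $Q_s$-integrals converge uniformly in $h$. Therefore
$$\liminf_{\Lambda\to\infty}\ \inf_m\frac{\Phi_\eta(m)}V\ge\inf_h\mathbb E\min\{|c\mathcal N-h|,K\}^2=\mathbb E\min\{|c\mathcal N|,K\}^2.$$
The equality holds because a centered interval has the largest Gaussian mass among intervals of its length. Let $K\to\infty$. ∎

Apply Theorem 2 with $J$ replaced by $J_\delta=[k-\delta,k+\delta]$. For large $\Lambda$, the event $\theta\notin J_\delta$ forces $|N-\Lambda|\ge\delta'\Lambda$ for some fixed $\delta'>0$. Uniform integrability then gives
$$\mathbb E\big[(N+\Lambda)\mathbf 1\{\theta\notin J_\delta\}\big]=o(\Lambda^{2H-1})=o(V).$$
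Hence $\mathbb P(\theta\notin J_\delta)=o(V/\Lambda)$. Also, restricting $\Phi_\eta(m)$ to $\{\theta\in J_\delta\}$ changes it by $o(V)$, uniformly in $m$. By Lemma 4,
$$\Gamma_1(\hat m)-\Gamma_\eta(\hat m)\le\frac C\Lambda\big(\Phi_1(\hat m)-\Phi_\eta(\hat m)\big)=o(V/\Lambda).$$

On $\{\theta\in J_\delta\}$, the coefficients in $\Gamma_\eta$ differ from their values at $\theta=k$, $N=\Lambda$ by factors that tend to $1$ as $\Lambda\to\infty$ and then $\delta\to0$. Letting $\Lambda\to\infty$ and then $\varepsilon,\delta\to0$ in Theorem 2, we find that both $\Psi_{BP}-\Psi^*$ and $\Psi_{BP}-\Psi_{DT}(\hat m)$ are asymptotic to
$$\frac{|R''(k)|}{2\Lambda}\Big(k(1-k)\log\Lambda+k^2c^2V\Big).$$
For $H=\frac12$ we have $V=\log\Lambda$, and Theorem 5 supplies $\Psi_{BP}$. For $H>\frac12$ we have $V\sim\Lambda^{2H-1}/(2H-1)$. This proves Theorem 3, given (P1) and (P2).

### D.2 Verification of (P1) and (P2)

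We use the Mecke formula [16]: for a Poisson process $\Pi$ with intensity measure $\nu$ and for $f\ge0$,
$$\mathbb E\sum_{x\in\Pi}f(x,\Pi)=\int\mathbb Ef(x,\Pi+\delta_x)\,\nu(dx).$$

**Renewal arrivals.** Classical renewal theory [15] gives $\mathbb EN(t)=t+O(1)$, $\operatorname{Var}N(t)\sim c^2t$, and $(N(t)-t)/\sqrt t\Rightarrow c\mathcal N$. This is (P1). Given $\mathcal G_i$, the count $M_i-1$ is a fresh renewal count over an interval of length $s_i-1$. So (P2) holds with $\mu_i=r_i=0$.

**Cluster arrivals.** Let $\xi(y)$ count a cluster's points within time $y$ of its start. For $j\le3$, the $j$th cumulant of the compound Poisson variable $N(t)$ is $\int_0^t\mathbb E\xi(y)^j\,dy/\mathbb E\xi$. These cumulants are $t+O(1)$, $(c^2+o(1))t$ and $O(t)$, where the first estimate uses $\mathbb E[\xi\zeta]<\infty$. The jumps are nonnegative, so the third cumulant controls the remainder in the expansion of the characteristic exponent. This gives the central limit theorem and (P1).

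The time $t_i$ is a stopping time for the filtration that reveals each whole cluster at its start. Clusters starting after $t_i$ therefore form a fresh copy of the process. Write their contribution to $M_i-1$ as $s_i-1+\sqrt{s_i}\,W_i$, and put $\mu_i=0$. The remainder satisfies $0\le r_i\le\Xi(t_i)$, where $\Xi(t)$ is the total size of the clusters whose start $u$ satisfies $u\le t\le u+\zeta$. Now
$$\mathbb E\,\Xi(t)^2\le\frac{\mathbb E[\xi^2\zeta]}{\mathbb E\xi}+\Big(\frac{\mathbb E[\xi\zeta]}{\mathbb E\xi}\Big)^2=:C_0.$$
By the Mecke formula,
$$\mathbb E\sum_i\frac{r_i^2}{s_i^2}\le\frac{2\,\mathbb E[\xi(\xi^2+C_0)]}{\mathbb E\xi}\int_1^\infty\frac{ds}{s^2}=O(1).$$
This proves (P2).

For a Hawkes process, $\xi$ is the total progeny of a branching process with Poisson$(\varrho)$ offspring [17]. It has all moments, with $\mathbb E\xi=(1-\varrho)^{-1}$ and $\mathbb E\xi^2=(1-\varrho)^{-3}$. The duration is at most a sum of $\xi-1$ delays independent of $\xi$, so the moment conditions hold.

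**Long-memory arrivals.** Here $\mathbb EN(t)=t$. The covariance of $X_0$ and $X_l$ is $\sum_j\psi_j\psi_{j+l}=O(l^{2H-2})$. A sum of $h$ consecutive $X_j$ therefore has variance $O(h^{2H})$. The part of that sum driven by the innovations in those same $h$ slots has variance
$$\sum_{l<h}(\psi_0+\dots+\psi_l)^2\sim c^2h^{2H}/g_1^2. \tag{9}$$

Put $\tilde g(x)=g(x)-1-g_1x$. Its Hermite expansion has no terms of degree below two, so
$$|\operatorname{Cov}(\tilde g(X_0),\tilde g(X_l))|\le C\operatorname{Cov}(X_0,X_l)^2=o(l^{2H-2}).$$
A sum of $h$ consecutive $\tilde g(X_j)$ thus has second moment $o(h^{2H})$. So does the Poisson noise in $h$ slots, whose second moment is $h$. The count in $h$ slots is therefore
$$h+g_1\sum X_j+o_{L^2}(h^H). \tag{10}$$
With (9), this proves (P1).

For an arrival in slot $j$, put $h=\Lambda-j=\lfloor s_i\rfloor-1$. Write $g_1\sum_{l=j+1}^\Lambda X_l=\mu_i+s_i^HW_i$, where $\mu_i$ collects the innovations up to slot $j$. Given $\mathcal G_i$, the variable $W_i$ is centered Gaussian, and its variance tends to $c^2$ by (9).

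Apply the Mecke formula conditionally on the innovations, and use that $g$ is bounded. By (10), the arrivals in slot $j$ contribute $O(1)+o(h^{2H})$ to $\mathbb E\sum r_i^2$. Hence $\mathbb E\sum r_i^2/s_i^2=o(V)$. For a fixed slot, $\mu$ is centered Gaussian with variance $O(h^{2H})$. So, for some $\kappa>0$ depending on $\varepsilon$,
$$\mathbb E\#\{i:|\mu_i|>\varepsilon s_i\}\le C\sum_{h\ge0}e^{-\kappa h^{2-2H}}=O(1).$$
This proves (P2). ∎

## Appendix E: Proof of Theorem 4

The probability that $\theta\notin J$ is exponentially small in $\Lambda$. The logarithmic term of $\Gamma_1$ and (2) give the lower bound. For the upper bound, Theorem 2(b) shows that it suffices to prove $\mathbb E\sum_{i\le N}d_i^2=O(\log\Lambda)$.

Condition on $\chi$. The function $d(x,y)=1-e^{-|\log(x/y)|}$ is a scale-invariant metric, and adding $1$ to both arguments does not increase it. Hence
$$d_i\le d\big(M_i,\,1+\chi(\Lambda-t_i)\big)+d(\chi t_i,\,i).$$

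Given $t_i$, the count $M_i-1$ is Poisson with mean $\chi(\Lambda-t_i)$. The squares of the first terms therefore have expected sum at most
$$\int_0^\Lambda\frac{\chi\,dt}{1+\chi(\Lambda-t)}=\log(1+\chi\Lambda).$$

Extend the process beyond $\Lambda$. Then $\chi t_i$ has mean and variance $i$, so $\mathbb E\,d(\chi t_i,i)^2\le1/i$. The squares of the second terms have expected sum at most
$$\sum_{i\le2\chi\Lambda}\frac1i+\mathbb E\big[N\mathbf 1\{N>2\chi\Lambda\}\big]=O(\log\Lambda).$$
Both bounds are uniform in $\chi$. ∎

## Appendix F: Proof of Theorem 1

For $q\in(0,1]$, let $K=\#\{i\le N:U_i\le q\}$. Given which ranks are at most $q$, those ranks are uniform on $[0,q]$. By (8), on $\{\theta\in J\}$,
$$\frac{\mathbb E'L}\beta=NR(\theta)-\frac{R(q)}q\,\mathbb E'\min\{n,K\}+O(1). \tag{11}$$
Since $\mathbb E'K=Nq$, the right side equals
$$R'(\theta)\,\mathbb E'(n-K)^++\Big(\frac{R(q)}q-R'(\theta)\Big)\mathbb E'(K-n)^++\frac{N D(q,\theta)}\beta+O(1). \tag{12}$$
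The Assumption gives $0<R'(k)<R(k)/k$. By (P1), $\omega\to\infty$, $\omega=o(\Lambda)$, and $\mathbb P(\theta\notin J_\delta)=O(\sigma^2/\Lambda^2)=o(\omega/\Lambda)$.

Take any sequence $q=q_\Lambda$ and put $y=\Lambda(q-k)/\omega$. Pass to a subsequence on which $q$ converges in $[0,1]$ and $y$ converges in $[-\infty,\infty]$.

Suppose $q\to q_0\ne k$. Divided by $N$, expression (11) converges in probability to $R(k)-R(q_0)$ if $q_0<k$, and to $R(k)-kR(q_0)/q_0$ if $q_0>k$. Both limits are positive. By Lemma 1, the gap stays bounded away from zero.

Suppose $q\to k$. Write $K-\Lambda q=(K-Nq)+q(N-\Lambda)$. The binomial central limit theorem given $N$, together with (P1), shows that
$$\frac{K-n}\omega-y\Rightarrow\mathcal N,$$
with bounded second moments. The third term of (12) is nonnegative, and the coefficients of the first two are bounded away from zero on $\{\theta\in J_\delta\}$ for small $\delta$ and large $\Lambda$. Thus, if $|y|\to\infty$, the gap divided by $\omega/\Lambda$ tends to infinity.

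If $y$ has a finite limit, the third term of (12) has expectation $O(\omega^2/\Lambda)=o(\omega)$ on $\{\theta\in J_\delta\}$. Apply Lemma 1 and let $\delta\to0$. The gap divided by $\omega/\Lambda$ converges to the value at that limit of
$$R'(k)\,\mathbb E(\mathcal N+y)^-+\Big(\frac{R(k)}k-R'(k)\Big)\mathbb E(\mathcal N+y)^+=\frac{R(k)}k\,\mathbb E(\mathcal N+y)^+-R'(k)\,y.$$
Finally, $\mathbb E(\mathcal N+y)^+=\varphi(y)+y\,\mathbb P(\mathcal N\le y)$. The displayed function is convex and is minimized at $y^*$, where it equals $R(k)\varphi(y^*)/k$. ∎
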